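# A Sharp Computational Threshold for Coherence in Goal-Conditioned Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned policy is *coherent* if it weights each action by the probability that the policy itself, rather than its prior, will go on to succeed. We determine when such a policy can be found. Suppose that an episode continues with probability at most $\gamma$ at each step. For every temperature, and for a general class of conditioning rules, we give an explicit threshold $\gamma_c<1$. Below it, the coherent policy is unique and can be approximated in polynomial time, even with stochastic dynamics and an infinite horizon. An autoregressive model then needs only logarithmic lookahead. Above it, making incoherence smaller than a fixed constant is PPAD-complete in tabular environments. Doing so at every prefix of an autoregressive model is PSPACE-hard, and takes exponentially many queries however they are divided between training and inference. Naive conditioning and near-optimal control are both easy in the same environments. For two actions, a uniform prior and temperature one, the threshold lies in $[1/2,2/3)$. It tends to zero as the vocabulary grows.

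## 1 INTRODUCTION

A generative model of actions becomes an agent when it is conditioned on success. Write $q^\pi(s,a)$ for the probability of success after taking action $a$ in state $s$ and following $\pi$ afterwards. By Bayes' rule, conditioning a prior $p$ gives the policy $\pi(a|s)\propto p_a\,q^p(s,a)$. Douglas et al. (2024) and Karwowski and Douglas (2025) observed that this agent is *incoherent*: it scores its actions as though the prior were going to make its later decisions. An agent that anticipates its own behaviour, at temperature $\delta$, satisfies instead

$$\pi(a|s)\ \propto\ p_a\,q^\pi(s,a)^{1/\delta}.$$

Karwowski and Douglas solve this equation over a finite horizon by backward induction. That procedure visits every state, which for an autoregressive model means every prefix. They leave open the infinite horizon, a positive theory for stochastic environments, and the possibility of a cheap route to coherence, such as an auxiliary loss. Two questions underlie these problems:

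> *(1) When does self-consistency single out one policy?*
>
> *(2) When can incoherence be removed by an efficient method, at training time or at inference time?*

A single decision already shows why the answers differ from those for optimal control.

**Example 1.1 (River crossing).** A courier crosses a river by a bridge or by a ford, and then succeeds with probability $x$ or $y$ respectively. With a uniform prior and $\delta=1$, the coherent courier succeeds with probability
$$B(x,y)=\frac{x^2+y^2}{x+y}.$$
We have $B(0.9,0.1)=0.82$ and $B(0.9,0.3)=0.75$. Improving the ford has made the courier worse off, because the ford is now chosen more often. Moreover, $\nabla B(0.9,0.1)=(0.98,-0.62)$, so moving $x$ and $y$ by $h$ in opposite directions moves the value by about $1.6h$.

A coherent decision can therefore both invert and magnify a change in future values. The chance that the episode ends damps such changes. We find the exact point at which magnification overtakes damping, and show that it answers both questions.

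### 1.1 Contributions and outline

Our main result, Theorem 5.2, is the following dichotomy. Here $T$ is the horizon, $\varepsilon$ is the permitted incoherence from any starting state, and $q_{\min}$ is the least success probability under the prior. The last column holds with $\varepsilon$ and $q_{\min}$ constant.

| | $\gamma<\gamma_c$ | $\gamma>\gamma_c$ |
|---|---|---|
| Number of coherent policies | one | can be exponential |
| Tabular environment | polynomial time | PPAD-complete |
| Autoregressive, given by a circuit | time polynomial in size and $1/(\varepsilon q_{\min})$ | PSPACE-hard |
| Autoregressive, given by queries | $\mathrm{poly}(1/(\varepsilon q_{\min}))$ per token | $2^{\Omega(T)}$, including training |

Sections 2 and 3 cover related work and preliminaries. Section 4 defines $\gamma_c$ and develops three tools:

- Below the threshold, the coherent backup is a contraction once values are raised to a suitable power (Proposition 4.4).
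- Above it, some finite decision tree inverts and magnifies its input (Proposition 4.6). This duality makes the threshold exact.
- Any such tree yields logic gates that work under every nearly coherent policy, even one that depends on the whole history (Proposition 4.7).

Section 5 states the dichotomy, Section 6 relates it to the effective horizon, and Section 7 discusses limitations. Appendix A contains the proofs.

## 2 RELATED WORK

**Incoherence and re-training.** We use the notion of $f$-coherence of Karwowski and Douglas (2025), who refine that of Douglas et al. (2024). Re-training on successful trajectories improves a policy (Karwowski and Douglas, 2025; Russo, 2026), and under suitable assumptions converges to an optimal one (Štrupl et al., 2022; Douglas et al., 2024; Brun and Sun, 2026). That process reaches self-consistency in the limit of zero temperature. We study coherence at a prescribed positive temperature.

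**Boltzmann backups** on expected returns can be expansive (Littman, 1996), so they fall outside the convergence theory of Littman and Szepesvári (1996). Fixed points exist (de Farias and Van Roy, 2000), are unique for sufficiently insensitive policies (Perkins and Precup, 2002), and need not be unique in general (Asadi and Littman, 2017). Wang (2026) studies stability thresholds for affine logit systems. Goal conditioning applies the softmax to the *logarithm* of the value, which gives a different backup. For that backup we obtain matching algorithms and lower bounds, and the lower bounds apply to all algorithms.

**Equilibrium computation.** A coherent policy resembles an agent quantal response equilibrium (McKelvey and Palfrey, 1998) among copies of one agent. Stationary equilibria of general-sum stochastic games are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023). Our instances have a single agent with a single goal. We reduce from the Pure-Circuit problem of Deligkas et al. (2022).

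**Computational thresholds.** The model for our theorem is the hard-core threshold of Weitz (2006) and Sly (2010), where correlation decay gives an algorithm and its failure gives hardness. Proving contraction after a change of variables is the potential method of that literature (Li et al., 2013). Our gates use the linearisation theorem of Koenigs (1884) and the amplification polynomials of Moore and Shannon (1956).

## 3 PRELIMINARIES

An *environment* has a finite state set $S$ and actions $1,\dots,A$, where $A\ge2$. After action $a$ in state $s$, the episode ends in success with probability $g(s,a)$, moves to $s'$ with probability $P(s'|s,a)$, and otherwise ends in failure. We require $\sum_{s'}P(s'|s,a)\le\gamma<1$. For $v\in\mathbb R^S$, put
$$q_v(s,a)=g(s,a)+\sum_{s'}P(s'|s,a)\,v(s').$$
A *policy* is a map $\pi:S\to\Delta(A)$. Its vector of success probabilities $v^\pi$ is the unique solution of $v(s)=\sum_a\pi(a|s)q_v(s,a)$, and $q^\pi=q_{v^\pi}$. The logarithms of $v^\pi$ and $q^\pi$ are the soft $V$ and $Q$ functions of Karwowski and Douglas, for the MDP with reward $-\infty$ on failure and $0$ elsewhere.

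An environment has *deterministic moves* if each $P(\cdot|s,a)$ is supported on at most one state. The end of the episode and its verdict may still be random. In a *token environment* of horizon $T$, the states are the strings of fewer than $T$ actions, and $a$ can lead from $s$ only to $sa$. A *query* at $s$ returns $g(s,a)$ and $P(sa|s,a)$ for all $a$.

**Definition 3.1 (Conditioning rule).** A *rule* is a real-analytic map $f:(0,\infty)^A\to\Delta(A)$ with positive coordinates. Its *backup* is $B(q)=\sum_af_a(q)q_a$. We require:

- **(R1)** $f(tq)=f(q)$ for all $t>0$.
- **(R2)** $\log f$ is a Lipschitz function of $\log q$, and $f$ can be computed to $m$ bits in time polynomial in $m$ and the input length.
- **(R3)** $B(q)\ge\sum_ap_aq_a$ for a fixed rational prior $p$ of full support.
- **(R4)** $f_1(1,t,\dots,t)\to1$ as $t\to0$.

Condition (R3) says that conditioning does at least as well as the prior, and (R4) says that it abandons hopeless actions. The main example is the *Boltzmann rule* $f_a(q)\propto p_aq_a^{1/\delta}$ with rational $\delta>0$, for which (R3) is Chebyshev's association inequality. A uniform $p$ gives the Boltzmann coherence of Karwowski and Douglas.

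**Definition 3.2 (Incoherence).** Let $\hat\pi(\cdot|s)=f(q^\pi(s,\cdot))$ and $d_\pi(s)=\mathrm{KL}(\pi(\cdot|s)\,\|\,\hat\pi(\cdot|s))$. We set $d_\pi(s)=\infty$ if some $q^\pi(s,a)$ vanishes. The *incoherence from $s$* is the KL divergence between the trajectory laws of $\pi$ and $\hat\pi$:
$$\kappa_s(\pi)=\mathbb E_\pi\Big[\sum_td_\pi(s_t)\ \Big|\ s_0=s\Big].$$
The policy is *$\varepsilon$-coherent* if $\kappa_s(\pi)\le\varepsilon$ for every $s$, and *coherent* if this holds with $\varepsilon=0$.

Note that $d_\pi(s)\le\kappa_s(\pi)\le\max d_\pi/(1-\gamma)$. We assume throughout that $q_{\min}=\min_{s,a}q^p(s,a)$ is positive and that $\varepsilon\le1$. Norms are maximum norms, and constants depend only on $f$ and $\gamma$.

## 4 THE THEORY OF THE THRESHOLD

Define $(\Phi v)(s)=B(q_v(s,\cdot))$ for positive $v$, and let $\mathcal V=\{v:v^p\le v\le1\}$.

**Lemma 4.1 (Fixed points).**

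1. $\Phi$ maps $\mathcal V$ into itself, and $\pi\mapsto v^\pi$ is a bijection from coherent policies to positive fixed points of $\Phi$. In particular, a coherent policy exists.
2. There is a constant $C$ with the following property. If $v\in\mathcal V$, $\|\Phi v-v\|\le\eta\le q_{\min}/C$ and $\|\log\pi-\log f(q_v)\|\le\eta$, then $\pi$ is $(C\eta/q_{\min})$-coherent.

We measure the sensitivity of the backup by its elasticities $e_a(q)=q_a\,\partial_aB(q)/B(q)$. They are invariant under scaling and sum to one, but some may be negative.

**Definition 4.2 (Coherence threshold).** For $\theta\in[0,1]$, let
$$\Lambda(\theta)=\sup_q\sum_a|e_a(q)|\left(\frac{B(q)}{q_a}\right)^{\theta}\in(0,\infty].$$
The *coherence threshold* of $f$ is
$$\gamma_c=\sup_{0<\theta\le1}\Lambda(\theta)^{-1/\theta}.$$

**Proposition 4.3 (Location of the threshold).**

1. For every rule, $B$ has a negative partial derivative somewhere, $\Lambda(0)>1$, and $\gamma_c<1$.
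2. For the Boltzmann rule, $\gamma_c>0$. With $\beta=1/\delta$ and $p_{\min}=\min_ap_a$, we have $\gamma_c\le C_\beta\,p_{\min}^{1/(4+2\beta)}$, where $C_\beta$ depends only on $\beta$.
3. For two actions, a uniform prior and $\delta=1$, we have $1/2\le\gamma_c<2/3$.

### 4.1 Contraction and amplification

**Proposition 4.4 (Contraction).** In every environment, for $0<\theta\le1$ with $\Lambda(\theta)<\infty$ and all positive $v,v'$,
$$\|(\Phi v)^\theta-(\Phi v')^\theta\|\le\gamma^\theta\Lambda(\theta)\,\|v^\theta-v'^\theta\|.$$

The failure of this bound does not immediately give an amplifier. A decision that magnifies a perturbation also changes the level of the success probability, and the next decision may need its inputs at other levels. To keep track of this, we describe decision trees algebraically.

**Definition 4.5 (Formula).** A *formula* is built from variables and positive constants by two operations:

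- *chance:* $F\mapsto c+wF$, where $c\ge0$ and $0<w\le1$;
- *choice:* $(F_1,\dots,F_A)\mapsto\gamma B(F_1,\dots,F_A)$.

It is *proper* if its constants are at most $1$ and $c+w\le1$ in every chance step.

A variable may occur many times in a formula. We can differentiate with respect to each occurrence separately.

**Proposition 4.6 (Amplification).** If $\gamma>\gamma_c$, there are a proper formula $I(x)$ and a level $\ell\in(0,1/2)$ such that
$$I(\ell)=\ell,\qquad I'(\ell)<-1,$$
and the derivative at $\ell$ with respect to each occurrence of $x$ is strictly negative.

The proof is by duality. If no formula amplifies, then the best gain available at each level satisfies a Bellman-type inequality. Averaging that inequality over all scales produces a power $\theta$ with $\gamma^\theta\Lambda(\theta)\le1$.

### 4.2 Gates

A *gadget* is a finite tree of states. Each action has a rational success probability $g>0$, and leads to a child with a rational probability $w\ge0$, where $g+w\le\gamma$. The leaves are placeholders labelled $1$ or $2$, to be identified with states of a surrounding environment.

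**Proposition 4.7 (Gates).** Let $\gamma>\gamma_c$. There are $0<b_0<b_1<1$, $\varepsilon_0>0$, and gadgets $G_t^+,G_t^-$ for $t\in\{1/4,3/4\}$ with the following property.

Given a policy $\pi$, put $z(s)=(v^\pi(s)-b_0)/(b_1-b_0)$, and say that $s$ *reads* $b\in\{0,1\}$ if $|z(s)-b|\le0.1$. Suppose that $d_\pi\le\varepsilon_0$ at all internal states of a gadget. Let $Z_i$ be an interval containing $z(s)$ for every leaf $s$ labelled $i$. Then:

1. The root has $z\in[-0.1,1.1]$.
2. If $(Z_1+Z_2)/2\subseteq(-\infty,t-0.1]$, the root of $G_t^+$ reads $0$ and the root of $G_t^-$ reads $1$.
3. If $(Z_1+Z_2)/2\subseteq[t+0.1,\infty)$, the root of $G_t^+$ reads $1$ and the root of $G_t^-$ reads $0$.

Leaves with the same label are allowed to have different values. This matters in token environments, where they are different prefixes and the policy may treat them differently.

## 5 THE COST OF REMOVING INCOHERENCE

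We use one model of computation to cover re-training, auxiliary losses and search at inference time.

**Definition 5.1 (Decoder).** A *decoder* is a randomised algorithm with two phases. In training, it makes at most $N_{\rm train}$ queries to a token environment and stores anything it likes. At inference, it receives a prefix, makes at most $N_{\rm inf}$ further queries, and samples a token using fresh randomness. Each outcome of training thus defines a policy. The decoder is *$\varepsilon$-coherent* on a class of environments if, in each of them, that policy is $\varepsilon$-coherent with probability at least $2/3$.

### 5.1 Dichotomy and corollaries

**Theorem 5.2 (Coherence dichotomy).** Fix a rule $f$ and $\gamma\in(0,1)$.

If $\gamma<\gamma_c$, then:

- **(a)** Every environment has exactly one coherent policy.
- **(b)** Given the rational tables $g$ and $P$, an $\varepsilon$-coherent policy can be computed in time polynomial in their length and $\log(1/\varepsilon)$.
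- **(c)** Given $\varepsilon$ and $q_{\min}$, there is an $\varepsilon$-coherent decoder that uses no training and looks $O(\log(2/(\varepsilon q_{\min})))$ tokens ahead. It makes $\mathrm{poly}(1/(\varepsilon q_{\min}))$ queries per token, independently of $T$, with polynomial computational overhead.

If $\gamma>\gamma_c$, there is a constant $\varepsilon>0$ such that the following hold, even for environments with deterministic moves and $q_{\min}\ge\varepsilon$:

- **(a′)** An environment can have $2^{\Omega(|S|)}$ coherent policies.
- **(b′)** Given the tables $g$ and $P$, finding an $\varepsilon$-coherent policy is PPAD-complete.
- **(c′)** Every $\varepsilon$-coherent decoder has $N_{\rm train}+N_{\rm inf}\ge2^{\Omega(T)}$. If the environment is instead given as a Boolean circuit that answers queries, a polynomial-time $\varepsilon$-coherent decoder exists only if $\mathrm{PSPACE}=\mathrm{BPP}$.

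By Proposition 4.3, every rule has a hard phase. For the rule of Example 1.1, that phase contains $\gamma=2/3$, where an episode lasts at most three steps on average. For any fixed $\gamma$ and temperature, the Boltzmann rule is in the hard phase once the vocabulary is large enough, or once the prior has a sufficiently unlikely action.

The tabular lower bound also holds for average incoherence, which is the natural training loss. Let $\bar\kappa(\pi)=|S|^{-1}\sum_s\kappa_s(\pi)$.

**Corollary 5.3 (Average incoherence).** Let $\gamma>\gamma_c$. For some constant $c>0$, finding a policy with $\bar\kappa\le c/|S|$ is PPAD-hard. Under the PCP-for-PPAD conjecture, so is finding a policy with $\bar\kappa\le c$.

The conjecture is due to Babichenko et al. (2016), and a proof has been announced by OpenAI (2026). Nothing else in this paper depends on it.

## 6 COHERENCE AND EFFECTIVE HORIZON

The hard instances are easy by the usual standards. The naively conditioned policy can be sampled exactly, by rolling out the prior until it succeeds and returning the first token of that rollout. This takes $O(1/q_{\min})$ queries in expectation. Looking $O(\log(2/\varepsilon))$ tokens ahead gives a policy that is $\varepsilon$-optimal from every prefix, for every fixed $\gamma<1$ (Kearns et al., 2002).

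Coherence needs a different amount of foresight. A policy that looks $k$ tokens ahead is a decoder with $N_{\rm inf}\le A^{k+1}$. By Theorem 5.2, the lookahead required for coherence is therefore independent of $T$ below the threshold, and is $\Omega(T)$ above it. In the hard phase, the agent must take account of events that it reaches with exponentially small probability.

Karwowski and Douglas report an empirical correlation between incoherence and the effective horizon of Laidlaw et al. (2023), which is small when acting greedily on the random policy's values is optimal with a clear margin. That property does not bound the cost of removing incoherence. Prepend to a hard instance a state in which one action succeeds immediately and the others enter the instance with probability at most $\gamma$. The greedy action is then optimal, with margin at least $1-\gamma$, while coherence is as hard as before.

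## 7 DISCUSSION

**Consequences for training.** Above the threshold, no auxiliary loss, re-training schedule or search procedure can efficiently guarantee coherence at a fixed temperature. Familiar methods avoid the obstruction by having a different target. Re-training on successes tends to a greedy policy, and entropy-regularised control includes the regulariser in the values (Levine, 2018). In both cases the backup that defines the target is monotone.

**Limitations and future work.** We do not settle the case $\gamma=\gamma_c$. The lower bounds are worst-case results, and we make no attempt to obtain a large constant $\varepsilon$. They concern tabular policies that do not depend on time, and autoregressive policies that must be coherent from every prompt. From a single known prompt, one can make $\kappa$ small by truncating the episode and using backward induction, at the price of incoherence near the cut. The cost of coherence for typical prompts, and the behaviour of trained sequence models on either side of the threshold, remain open.

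## A PROOFS

### A.1 Proofs for Section 4

We use repeatedly that $B$ is homogeneous of degree one and that $\min_aq_a\le B(q)\le\max_aq_a$.

**Proof of Lemma 4.1.** Since $q^p>0$, we have $q_v>0$ for every positive $v$. For $v\in\mathcal V$ we have $q^p\le q_v\le1$, so (R3) gives $v^p\le\Phi v\le1$.

If $\pi$ is coherent, then $\pi=f(q^\pi)$, so $v^\pi$ is a positive fixed point of $\Phi$ that determines $\pi$. Conversely, if $\Phi v=v$, then $v$ solves the evaluation equation of $\pi=f(q_v)$. Hence $v=v^\pi$ and $\pi$ is coherent. Brouwer's theorem on $\mathcal V$ gives existence.

For the second part,
$$\Big|\sum_a\pi(a|s)q_v(s,a)-v(s)\Big|\le(e^\eta-1)+\eta\le3\eta.$$
Policy evaluation is a $\gamma$-contraction, so $\|q^\pi-q_v\|\le\|v^\pi-v\|\le3\eta/(1-\gamma)$. For large $C$ this is at most $q_{\min}/2$. Therefore $\|\log q^\pi-\log q_v\|=O(\eta/q_{\min})$, and (R2) gives $\|\log\pi-\log\hat\pi\|=O(\eta/q_{\min})$. This bounds $d_\pi$, and hence $\kappa_s$. ∎

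**Proof of Proposition 4.3.** *Part 1.* The value $B(1,t,\dots,t)$ is less than $1$ for $t<1$, and tends to $1$ as $t\to0$ by (R4). Some partial derivative of $B$ is therefore negative somewhere. The elasticities sum to one, so $\Lambda(0)>1$.

Suppose that $\Lambda(\theta)\le1$ for some $\theta>0$. The function $\tilde B(y)=B(y^{1/\theta})^\theta$ has partial derivatives $e_a(B/q_a)^\theta$, so it is $1$-Lipschitz. For $0<t<1$, the points $(3,t,\dots,t)$ and $(2,1,\dots,1)$ are at distance one. Letting $t\to0$ gives $\tilde B(2,1,\dots,1)\ge2$, which is impossible because $f$ has full support.

Thus $\Lambda>1$ on $[0,1]$. As a supremum of continuous functions, $\Lambda$ is lower semicontinuous and attains its minimum. It follows that $\gamma_c\le1/\min\Lambda<1$.

*A test for upper bounds.* For any $q$, and any distribution $\nu$ on the actions with $e_a(q)\ne0$, Jensen's inequality gives
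$$\log\big(\gamma^\theta\Lambda(\theta)\big)\ge\sum_a\nu_a\log\frac{|e_a(q)|}{\nu_a}+\theta\sum_a\nu_a\log\frac{\gamma B(q)}{q_a}.\tag{1}$$
If the right side is positive at $\theta=0$ and $\theta=1$, it is positive throughout, and $\gamma_c\le\gamma$.

*Part 2.* For the Boltzmann rule, $e_a=(1+\beta)f_aq_a/B-\beta f_a$. Take $\theta=\min(\beta,1)$ and normalise $\max_aq_a=1$. Then $B\le1$ and $f_a\le p_aq_a^\beta/p_{\min}$. Applying Jensen's inequality to the first sum below, we obtain
$$\sum_a|e_a|(B/q_a)^\theta\le(1+\beta)\sum_af_a(q_a/B)^{1-\theta}+\beta\sum_af_aq_a^{-\theta}\le1+\beta+\frac\beta{p_{\min}}.$$
Hence $\gamma_c>0$.

For the upper bound, we may assume that $p_1=p_{\min}$ is small in terms of $\beta$. Take $q=(1,t,\dots,t)$ with $t^\beta=p_1/(1-p_1)$. Then $f_1=1/2$ and $B=(1+t)/2$. The elasticities $e_2,\dots,e_A$ have a common sign and sum to $-m$, where
$$m=\frac\beta2-\frac{(1+\beta)t}{1+t}\ge\frac\beta4.$$
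With $\nu_a\propto|e_a|$, the right side of (1) is
$$\log(1+2m)+\theta\log\big(\gamma B\,t^{-m/(1+2m)}\big).$$
This is positive for $\gamma=2t^{\beta/(4+2\beta)}$, which proves the bound.

*Part 3.* Here $\partial_1B=(x^2+2xy-y^2)/(x+y)^2\in[-1,1]$, and symmetrically for $\partial_2B$. So $\Lambda(1)\le2$ and $\gamma_c\ge1/2$.

At $q=(12,1)$ we have $B=145/13$ and $\nabla B=(167,-119)/169$. With $\nu=(0.81,0.19)$ and $\gamma=2/3$, the right side of (1) exceeds $0.010$ at $\theta=0$ and $0.004$ at $\theta=1$. It stays positive for a slightly smaller $\gamma$, so $\gamma_c<2/3$. ∎

**Proof of Proposition 4.4.** Use the coordinates $y=v^\theta$, which range over the convex set $(0,\infty)^S$. Writing $q=q_v(s,\cdot)$,
$$\frac{\partial\,(\Phi v)(s)^\theta}{\partial y(s')}=\sum_ae_a(q)\,\frac{B(q)^\theta}{q_a}\,P(s'|s,a)\,v(s')^{1-\theta}.$$
By Hölder's inequality and $g\ge0$,
$$\sum_{s'}P(s'|s,a)\,v(s')^{1-\theta}\le\gamma^\theta q_a^{1-\theta}.$$
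Every row of the Jacobian thus has absolute sum at most $\gamma^\theta\Lambda(\theta)$. Integrating along a segment gives the claim. ∎

**Proof of Proposition 4.6.** We first allow improper formulas. For a formula $F(x)$, call $F(1)$ its *level*. Its *gain* is the sum, over the occurrences of $x$, of the absolute values of the derivatives at $x=1$. Let $\rho(u)$ be the supremum of the gains of formulas of level $u$. The formula $x$ shows that $\rho(1)\ge1$.

*Step 1: $\rho(1)>1$.* Suppose instead that $\rho(1)=1$. Chance steps give $\rho(u+c)\ge\rho(u)$ for $c\ge0$, and $\rho(wu)\ge w\rho(u)$ for $0<w\le1$. Thus $\rho(u)$ is nondecreasing and $\rho(u)/u$ is nonincreasing. It follows that
$$h(z)=\log\big(\rho(e^z)/e^z\big)$$
is finite, nonincreasing and $1$-Lipschitz, with $h(0)=0$.

Apply a choice step to formulas of levels $q_1,\dots,q_A$ and nearly maximal gains. By the chain rule,
$$\rho(\gamma B(q))\ge\gamma\sum_a|\partial_aB(q)|\,\rho(q_a).$$
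Fix $q$ and put $y_a=\log(q_a/(\gamma B(q)))$. Applying this inequality to all positive multiples of $q$ gives
$$1\ge\sum_a|e_a(q)|\exp\big(h(z+y_a)-h(z)\big)\qquad\text{for all }z\in\mathbb R.$$
Average over $z\in[0,Z]$, and apply Jensen's inequality to each exponential. Since
$$\int_0^Z\big(h(z+y)-h(z)\big)\,dz=\int_0^y\big(h(Z+t)-h(t)\big)\,dt=y\,h(Z)+O(y^2),$$
we obtain
$$1\ge\sum_a|e_a(q)|\exp\big(y_ah(Z)/Z+O(y_a^2/Z)\big).$$
Choose a sequence $Z\to\infty$ along which $h(Z)/Z$ converges, to $-\theta$ say. Then $\theta\in[0,1]$, and $\theta$ does not depend on $q$. Passing to the limit and taking the supremum over $q$ gives $\gamma^\theta\Lambda(\theta)\le1$. If $\theta=0$, this contradicts Proposition 4.3. If $\theta>0$, it contradicts $\gamma>\gamma_c$.

*Step 2: signs.* Take a formula of level $1$ and gain greater than $1$. Gains multiply when formulas of level $1$ are composed, so there are formulas of level $1$ with arbitrarily large gain. In such a formula, the occurrences of one strict sign carry at least half of the gain. Replace all other occurrences by the constant $1$. This changes neither the level nor the remaining derivatives.

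If the remaining sign is positive, we reverse it. Choose $q$ and $a$ with $\partial_aB(q)<0$, scaled so that $\gamma B(q)=1$. Let $\mathbf 1_a$ denote the $a$th unit vector. For a fixed small $\lambda>0$,
$$x\mapsto\gamma B\big(q+\lambda(x-1)\mathbf 1_a\big)$$
is a formula of level $1$, with a single occurrence and a negative derivative. Composing with it costs a fixed factor in gain. In either case we obtain $I$ with $I(1)=1$ and $I'(1)<-1$, in which every occurrence has a negative derivative.

*Step 3: properness.* Multiply every chance weight $w$ by a factor slightly less than $1$. Since $I'(1)\ne1$, the implicit function theorem gives a nearby fixed point, and the strict inequalities persist there. Now multiply all constants and all offsets $c$ by a small $t>0$. By homogeneity, this replaces $I(x)$ by $tI(x/t)$. For small $t$ the formula is proper, its fixed point is below $1/2$, and the derivatives there are unchanged. ∎

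**Proof of Proposition 4.7.** Fix $I$ and $\ell$ from Proposition 4.6.

For a formula $G$ and a box $X=X_1\times\dots\times X_k$, let $G[X]$ be the set of values obtained when each *occurrence* of $x_i$ takes its own value in $X_i$. Call $G$ *exact* on a set if $G[X]$ equals the ordinary image $G(X)$ for every box $X$ in that set. We use three facts.

- A formula in which each variable occurs at most once is exact.
- $I$ is exact near $\ell$, because it is decreasing there in every occurrence.
- Substituting exact formulas with disjoint variables into a formula that is exact on the product of their images gives an exact formula.

Call a continuous function $F:\mathbb R^k\to\mathbb R$ *simulable* if there are proper formulas $G_\eta$ such that, for every compact box $Z$,
$$\frac{G_\eta(\ell+\eta z_1,\dots,\ell+\eta z_k)-\ell}{\eta}\longrightarrow F(z)\quad\text{uniformly on }Z\text{ as }\eta\downarrow0,$$
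and $G_\eta$ is exact on $\ell+\eta Z$ for all small $\eta$. Simulable functions are closed under substitution with disjoint variables.

*Step 1: affine functions are simulable.* The constant $\ell+\eta b$ simulates $b$. For $0<\lambda\le1$, the formula $(1-\lambda)\ell+\lambda x$ simulates $\lambda z$. The formula $I$ simulates $I'(\ell)z$. Since $I'(\ell)<-1$, compositions give every real multiple of $z$.

On the diagonal, $\partial_aB=f_a(1,\dots,1)>0$. The proper formula
$$(1-\gamma/2)\,\ell+\tfrac12\,\gamma B(x_1,x_2,\ell,\dots,\ell)$$
therefore simulates a linear form with two nonzero coefficients. Rescaling its arguments gives $z_1+z_2$, and hence all affine functions.

*Step 2: amplifiers of unbounded gain.* Let $J=I\circ I$ and $K=J'(\ell)>1$. Koenigs' theorem states that an analytic map with a fixed point of multiplier $K>1$ is locally conjugate to multiplication by $K$. That is, there is a real-analytic $\psi$ near $0$ with
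$$\psi(0)=\ell,\qquad\psi'(0)=1,\qquad J(\psi(z))=\psi(Kz).$$
Choose $r>0$ so small that on $[-r,r]$ this identity holds, $\psi$ is increasing with values in $(0,1)$, and $J$ is exact on the image of $\psi$. We also require $|\psi^{-1}(\ell+y)|\le2|y|$ for $|y|\le r/2$.

For $\Gamma\ge1$, choose $j$ with $K^j\ge\Gamma$, and define the proper formula
$$E_\Gamma(x)=J^{\circ j}\big(\ell+\Gamma K^{-j}(x-\ell)\big).$$
If $x=\ell+y$ and $|\Gamma y|\le r/2$, all intermediate iterates stay in $\psi([-r,r])$. So $E_\Gamma$ is exact on this range, and, uniformly in $\Gamma$,
$$E_\Gamma(\ell+y)=\psi\big(K^j\psi^{-1}(\ell+\Gamma K^{-j}y)\big)=\psi\big(\Gamma y\,(1+O(|y|))\big).\tag{2}$$

*Step 3: some even power is simulable.* Take $q$ and $a$ with $\partial_aB(q)<0$. For $t\ge0$, the analytic function $B(q+t\mathbf 1_a)$ initially decreases, and it tends to infinity by (R3). It therefore has an interior minimum, at a point $q^0$, where its first nonconstant Taylor term has even order $n\ge2$ and a positive coefficient.

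Scale $q^0$ so that its entries are below $\ell$. For a fixed small $\lambda>0$,
$$W(x)=\ell-\tfrac12\gamma B(q^0)+\tfrac12\gamma B\big(q^0+\lambda(x-\ell)\mathbf 1_a\big)$$
is a proper formula with a single occurrence of $x$. It satisfies $W(\ell+y)=\ell+cy^n+O(|y|^{n+1})$ for some $c>0$. With $\Gamma=\eta^{1-n}/c$, equation (2) gives
$$E_\Gamma(W(\ell+\eta z))=\ell+\eta z^n+O(\eta^2)$$
for bounded $z$. Thus $z^n$ is simulable.

*Step 4: step functions.* The simulable function $N(z)=1-z^n$ is a decreasing bijection of $[0,1]$, with a fixed point $u\in(0,1)$. In the coordinate $\log(z/(1-z))$, its derivative has absolute value $n(1-z)/(1-z^n)>1$. Hence $H=N\circ N$ is increasing, with $H(z)<z$ on $(0,u)$ and $H(z)>z$ on $(u,1)$. Its iterates tend to $0$ on $[0,u)$ and to $1$ on $(u,1]$, uniformly away from $u$.

Set $b_0=\gamma\psi(0)$ and $b_1=\gamma\psi(r/4)$. Given $t$ and a sign, put $\bar t=b_0+t(b_1-b_0)$ and
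$$F(x_1,x_2)=H^{\circ m}\Big(u\pm\min(u,1-u)\Big(\frac{x_1+x_2}2-\bar t\Big)\Big).$$
This function maps $[0,1]^2$ into $[0,1]$, and it is simulable, by formulas $G_\eta$ say. Define
$$G'(x)=E_{r/(4\eta)}\big(G_\eta(\ell+\eta x_1,\ell+\eta x_2)\big),\qquad G=\gamma B(G',\dots,G').$$
For small $\eta$, the formula $G'$ is proper and exact on $[0,1]^2$. So is $G$, because $B(Y\times\dots\times Y)=Y$ for every interval $Y$ of positive numbers. By (2), $G\to\gamma\psi(rF/4)$ uniformly on $[0,1]^2$.

Choose $m$ large and then $\eta$ small. By exactness, $G$ then satisfies all three conclusions of the proposition with output tolerance $0.05$ in place of $0.1$, even when its occurrences take different values.

*Step 5: from formulas to gadgets.* Make each choice step of $G$ a state. Along each of its arguments, merge consecutive chance steps into one step $c+wF$, which still has $c+w\le1$. Give the corresponding action success probability $\gamma c$ and continuation probability $\gamma w$. If $F$ is a constant, absorb it into the success probability and do not continue. Since $B(\gamma q)=\gamma B(q)$, backward induction on this tree computes $G$.

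If $d_\pi(s)\le\varepsilon_0$, Pinsker's inequality gives
$$|v^\pi(s)-B(q^\pi(s,\cdot))|\le\sqrt{2\varepsilon_0}.$$
So the root value under $\pi$ is obtained from the leaf values, which lie in $[0,1]$, by backward induction with an error of at most $\sqrt{2\varepsilon_0}$ at each state.

Each variable enters $G$ through $\ell+\eta x_i$, so all arguments of $B$ are bounded away from zero for leaf values in $[0,1]$. The tree is finite. The root value is therefore continuous in the probabilities and in the errors, uniformly over the leaf values. Perturb the probabilities to rationals with $g>0$ and $g+w\le\gamma$, and choose $\varepsilon_0$, so that the total change in $z$ at the root is at most $0.05$ for each of the four gadgets. ∎

### A.2 Proof of Theorem 5.2 below the threshold

Choose $\theta\in(0,1]$ with $\lambda=\gamma^\theta\Lambda(\theta)<1$.

**(a)** By Proposition 4.4, $\Phi$ has at most one positive fixed point. By Lemma 4.1 it has one, $v_*\in\mathcal V$, and the coherent policy is unique.

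**(b)** Let $v_0=1$. Obtain $v_{k+1}(s)$ by a fixed deterministic procedure that computes $(\Phi v_k)(s)$ with an upward error of at most $\xi$, and caps the result at $1$. All iterates lie in $\mathcal V$. Since $|x^\theta-y^\theta|\le|x-y|^\theta$,
$$\|v_k^\theta-v_*^\theta\|\le\lambda^k+\frac{\xi^\theta}{1-\lambda}.$$
The same bound holds with $\Phi v_k$ in place of $v_k$. Also $|x-y|\le|x^\theta-y^\theta|/\theta$ on $[0,1]$. Hence $\|\Phi v_k-v_k\|\le\eta$ after $k=O(\log(1/\eta))$ steps, with $\log(1/\xi)=O(\log(1/\eta))$.

Take $\eta=\varepsilon q_{\min}/C$. Output a dyadic policy within $\eta$ of $f(q_{v_k})$ in logarithm, which needs $O(\log(1/\eta))$ bits per entry by (R2). It is $\varepsilon$-coherent by Lemma 4.1. Finally, $\log(1/q_{\min})$ is polynomial in the input length, because $v^p$ solves a rational linear system.

**(c)** In a token environment, $v_k(s)$ depends only on the queries at extensions of $s$ by fewer than $k$ tokens. The policy constructed in (b) can therefore be evaluated at any prefix with at most $A^{k+1}=\mathrm{poly}(1/(\varepsilon q_{\min}))$ queries and backups. ∎

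### A.3 Proof of Theorem 5.2 above the threshold

Choose positive rationals $c_0,c_1<1$ such that a state of value $c_b$ reads $b$. Let $\varepsilon$ be at most $\varepsilon_0$, $c_0$ and every success probability $g$ in the four gadgets. All environments below have deterministic moves and $q_{\min}\ge\varepsilon$.

The gadget $G^-_{1/4}$ computes NOR. If all its leaves read $0$, the average in Proposition 4.7 is at most $0.1$, so the root reads $1$. If all leaves with one label read $1$, and all other leaves have $z\ge-0.1$, the average is at least $0.4$, so the root reads $0$.

**(a′)** Identify all leaves of $G^+_{1/4}$ with its own root. Backward induction gives a continuous map from the common leaf value in $[0,1]$ to the root value. By Proposition 4.7, this map preserves the interval of values that read $0$, and likewise the interval of values that read $1$. It has a fixed point in each, so there are at least two coherent policies. A disjoint union of $m$ copies has at least $2^m$.

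**(b′)** *Membership.* Finding a point $v$ with $\|\Phi v-v\|\le\eta$, for $\eta$ given in binary, is in PPAD whenever $\Phi$ is a polynomially computable and polynomially continuous self-map of a rational box (Etessami and Yannakakis, 2010). By (R2), our $\Phi$ is polynomially computable and is $O(1/q_{\min})$-Lipschitz on $\mathcal V$, so this applies. Lemma 4.1 converts the point into an $\varepsilon$-coherent policy.

*Hardness.* A Pure-Circuit instance consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following constraints:

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

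Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Create one gadget for each node. The output of a NOR gate gets $G^-_{1/4}$, with its two kinds of leaves identified with the roots of the two inputs. The outputs of a PURIFY gate get $G^+_{1/4}$ and $G^+_{3/4}$, with all leaves identified with the root of the input. The number of states is linear in the number of nodes.

Given an $\varepsilon$-coherent policy, compute $v^\pi$ by solving a linear system. Assign to each node the bit that its root reads, or $\bot$ if it reads neither. Every root has $z\in[-0.1,1.1]$, so the NOR constraints hold. Both PURIFY gadgets copy a bit. They can fail to read a bit only when the input has $z$ in $(0.15,0.35)$ and $(0.65,0.85)$ respectively. These intervals are disjoint, so the PURIFY constraints hold too.

The argument is unaffected if the two reading intervals are slightly enlarged. We may thus give them rational endpoints in terms of $v^\pi$, and decode in polynomial time.

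**(c′)** Given a Boolean formula of NOR gates, build a token environment recursively. Put a copy of $G^-_{1/4}$ at the root. At each leaf labelled $i$, attach a fresh copy of the environment for the $i$th subformula. An input bit $b$ is represented by a state in which every action ends the episode, succeeding with probability $c_b$. Treat all unused strings in the same way as the bit $0$.

The horizon is at most a constant times the depth of the formula, and each query reveals at most one input bit. By induction, under every $\varepsilon$-coherent policy, the empty prefix reads the value of the formula.

The two reading intervals are a constant distance apart. Truncating an episode after $k$ steps changes its success probability by at most $\gamma^k$. A constant number of rollouts of constant length therefore determines the bit at the empty prefix with probability at least $0.9$. Consequently, an $\varepsilon$-coherent decoder lets us evaluate the formula with probability at least $0.6$, using
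$$N_{\rm train}+O(N_{\rm inf}+1)$$
queries.

The parity of $2^m$ bits has a NOR formula of depth $3m$. On uniformly random bits, an algorithm that always leaves some bit unread is correct with probability exactly $1/2$. Taking $m=\Omega(T)$ gives $N_{\rm train}+N_{\rm inf}\ge2^{\Omega(T)}$.

A quantified Boolean formula with $m$ variables expands into an AND/OR tree of depth $m$, and hence into a NOR formula of depth $2m$. Each input bit is the value of the quantifier-free part at one assignment. Given a prefix, we can trace it through the gadgets and answer its query in polynomial time, so a circuit for the environment can be constructed in polynomial time. A polynomial-time decoder would then decide the quantified formula with bounded error. That problem is PSPACE-complete (Stockmeyer and Meyer, 1973). ∎

### A.4 Proof of Corollary 5.3

Use the environment from (b′). Since $d_\pi(s)\le\kappa_s(\pi)$, at most $|S|\bar\kappa/\varepsilon_0$ states have $d_\pi>\varepsilon_0$. If $\bar\kappa<\varepsilon_0/|S|$, there are none, and the same decoding solves the instance.

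The PCP-for-PPAD conjecture is equivalent to the following statement (Deligkas et al., 2026): for some constant $\alpha>0$, it is PPAD-hard to satisfy a $1-\alpha$ fraction of the gates of a Pure-Circuit instance in which each node is an input to exactly one gate.

In such an instance, a gadget containing a state with $d_\pi>\varepsilon_0$ can spoil at most two gates: the one that outputs its node and the one that reads it. The number of gates is $\Omega(|S|)$. The violated fraction is therefore $O(\bar\kappa/\varepsilon_0)$, which is below $\alpha$ when $\bar\kappa$ is a sufficiently small constant. ∎
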